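# Near-Equilibrium Defense of Shortest-Queue Routing in Time Polynomial in the Number of Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker can pay to divert jobs from the shortest of $m$ parallel queues to the longest, and a defender can pay to prevent this. The state space of this zero-sum game grows exponentially with $m$, which has motivated function approximation with uncontrolled error. We show that the long-run average-cost game can be solved to additive error $\varepsilon$ in time polynomial in $m$, $1/\varepsilon$, the two action costs and $1/(1-\rho)$, where $\rho<1$ is the load. We assume identical exponential servers, unbounded buffers, known parameters and observable past actions. The algorithm returns the approximate value and a strategy with memory for each player. Each strategy is near-optimal from every initial state against every opponent. The proof shows that either player, at negligible cost, can confine its planning to polynomially many states. The exponent of the running time is a large absolute constant.

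## I. Introduction

Shortest-queue routing is efficient only if its instructions are followed, and securing every instruction is expensive. Xie, Wang and Jin [1] modeled this trade-off as a stochastic game between an attacker and a defender. They studied the structure of its equilibria and computed them by approximate dynamic programming. The obstacle to computation is dimension. With $m$ queues truncated at length $L$, there are $\binom{m+L}{m}$ states even after symmetry is used.

Zhan and Jin [2] therefore proposed minimax least-squares policy iteration with $m+2$ features. Their evaluation bound is in an empirical norm, grows with $L$, and contains a projection error that is left unestimated. Their policy guarantee assumes a sup-norm bound, which they leave to future work. The sequel [3] treats unbounded buffers and convergence to a projected fixed point, and assesses the distance to the true equilibrium numerically.

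General results do not close this gap. Optimal control of queueing networks is EXP-complete [4], and sparse sampling for stochastic games takes time exponential in the horizon [5]. Shortest-queue systems are known to stay nearly balanced [6], [7], but those results assume correct routing. Near capacity, an unopposed attacker can let the queues grow and then starve all but one, so that their lengths drift apart.

This paper proves that the average-cost game is nevertheless tractable in the number of servers. The main result (Theorem 2) computes an approximate equilibrium for identical servers with unbounded buffers, at every load $\rho<1$ and for all positive action costs. The time is polynomial in $m$, the costs, $1/(1-\rho)$ and the inverse accuracy. To our knowledge, no earlier algorithm for this game has such a guarantee.

The contributions are:

1. A table of polynomial size that approximates a long finite-horizon game in sup norm on the states needed for play (Theorem 1).
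2. Two mechanisms that limit bursts of successful attacks near capacity. If attacks are cheap, a barrier argument shows that near-optimal defense already stops bursts (Lemma 2). If they are expensive, the defender can finance extra protection by betting on them (Lemma 3).
3. Near-optimal average-cost strategies for both players that need no knowledge of the opponent's strategy (Theorem 2).

Several tools are borrowed. The three-regime stage game appears in [1], and the majorization argument goes back to Winston [8]. The barrier argument follows the comparison principle for monotone difference schemes [9]. The betting rule is related to Page's CUSUM statistic [10] and to online algorithms with negligible regret against one designated expert [11], [12].

Section II sets up the game and the table. Section III bounds the error of the table. Section IV constructs the strategies, and Section V concludes.

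## II. Model formulation

### A. System and player models

Jobs arrive as a Poisson process of rate $\lambda>0$ to $m\ge2$ exponential servers of rate $1$. Buffers are unbounded, as in [1], [3], and $\rho=\lambda/m<1$. A state is a sorted vector $x_1\ge\dots\ge x_m\ge0$ of queue lengths, and $|x|=\sum_i x_i$. Define the following moves, each followed by sorting:
$$\mathsf Jx=x+e_m,\qquad \mathsf Ax=x+e_1,\qquad \mathsf S_ix=(x-e_i)^+.$$

We uniformize time. In each step the attacker chooses $a\in\{0,1\}$ and the defender simultaneously chooses $b\in\{0,1\}$. The defender pays the attacker
$$r(x,a,b)=|x|-c_aa+c_bb,\qquad c_a,c_b>0 .$$
An independent event then occurs:

- For each $i$, with probability $u=1/(\lambda+m)$, it is the service $\mathsf S_i$.
- With probability $p=\lambda u$, it is an arrival. The move is $\mathsf A$ if $(a,b)=(1,0)$, which we call a *success*, and $\mathsf J$ otherwise.

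Past actions and events are public. Strategies may be randomized and may depend on the whole history. For stationary strategies, the long-run cost per step equals the continuous-time cost per unit time.

### B. Markov security game

If a success is worth $z$, the stage payoff is $c_bb-c_aa+a(1-b)z$. Its value $H(z)$, an optimal attack probability $\bar a$, and an optimal probability $\bar d$ of *not* defending are
$$
(H,\bar a,\bar d)=\begin{cases}
(c_b-c_ac_b/z,\ c_b/z,\ c_a/z),& z\ge\max(c_a,c_b),\\
(z-c_a,\ 1,\ 1),& c_a<z<c_b,\\
(0,\ 0,\ 1),&\text{otherwise.}
\end{cases}\tag{1}
$$
The function $H$ is nondecreasing and $1$-Lipschitz, and $0\le H\le c_b$.

Fix $\varepsilon>0$ and put
$$N=\big\lceil\max\{3,\ m,\ c_a,\ c_b,\ 1/(1-\rho),\ 1/\varepsilon\}\big\rceil .$$
We use an auxiliary finite-horizon game with terminal cost $v_0(x)=N^3x_1$. Its values satisfy Shapley's recursion [13], $v_{t+1}=\mathcal Tv_t$, where
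$$\mathcal Tv(x)=|x|+u\sum_i v(\mathsf S_ix)+p\,v(\mathsf Jx)+H\big(p[v(\mathsf Ax)-v(\mathsf Jx)]\big).\tag{2}$$
The operator $\mathcal T$ is monotone. Write $z_t(x)=p[v_t(\mathsf Ax)-v_t(\mathsf Jx)]$.

### C. Function approximation

The letter $C$ denotes absolute constants that may change from line to line. Fix sufficiently large absolute constants $m_0$ and $C_*$, with $C_*$ a multiple of $4$. Set
$$T=N^{C_*},\quad \ell=\log T,\quad n=m-1,\quad q=m^{-1/8},\quad V_0=\lceil30\ell/\log m\rceil .$$
We distinguish four regimes and define a *width* $\omega(x)$ in each.

| Regime | Condition | $\omega(x)$ |
|---|---|---|
| R0 | $m<m_0$ | $0$ |
| R1 | $m\ge m_0$, $m-\lambda>\sqrt m/12$ | $x_2$ |
| R2 | $m\ge m_0$, $m-\lambda\le\sqrt m/12$, $c_b\le qc_a$ | $x_2-x_m$ |
| R3 | $m\ge m_0$, $m-\lambda\le\sqrt m/12$, $c_b>qc_a$ | $x_2-x_m$ |

In R1–R3 we freely use inequalities that hold for all large $m$. Let
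$$\mathcal C_0=\{x:x_1\le T,\ \omega(x)\le14V_0\},\qquad \mathcal C=\{x:x_1\le2T,\ \omega(x)\le364V_0\}.$$
The approximation is the table
$$\hat v_0=v_0\ \text{ and }\ \hat v_{t+1}=\mathcal T\hat v_t\quad\text{on }\mathcal C,\qquad \hat v_t=T^3\quad\text{off }\mathcal C.\tag{3}$$

In R1–R3, a state of $\mathcal C$ is determined by $x_1$, $x_2$ and the number of queues at each of the $364V_0$ levels below $x_2$. Hence $|\mathcal C|\le(2T+1)^2m^{364V_0}\le T^C$. In R0, $|\mathcal C|\le(2T+1)^{m_0}$. So computing (3) for $t\le T$ takes $T^C$ arithmetic operations.

## III. Value Evaluation

**Theorem 1.** *For the game of Section II, every $t\le T$ and every $x\in\mathcal C_0$,*
$$0\le\hat v_t(x)-v_t(x)\le T^{-2}.$$

We prove this by constructing a nearly optimal defense under which the state rarely leaves $\mathcal C$. We also develop the attacker's counterpart, which Section IV needs.

### A. Decomposition

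Let $L_c(x)=\sum_i(x_i-c)^+$. Write $x\preceq x'$ if $L_c(x)\le L_c(x')$ for all integers $c\ge0$. This is weak majorization. It is implied by the componentwise order $x\le x'$, and it implies $|x|\le|x'|$ and $x_1\le x'_1$. Also $w+e_k\preceq w+e_i$ whenever $w_k\le w_i$.

**Lemma 1.** *The moves $\mathsf J,\mathsf A,\mathsf S_i$ preserve both $\le$ and $\preceq$. Each $v_t$ is nonnegative and nondecreasing for $\preceq$. If $x\le x'$ and $\Delta=|x'|-|x|$, then*
$$v_t(x')-v_t(x)\ge\sum_{j=0}^{t-1}(\Delta-j)^+ .\tag{4}$$

*Proof.* Applying the same move to the same coordinate and sorting preserves $\le$. Now let $x\preceq x'$. A move can break the inequality at $c$ only if $L_c(x)=L_c(x')$.

- For $\mathsf S_i$ this also requires $x_i\le c<x_i'$. Then $x'$ has more entries above $c$ than $x$, so $L_{c+1}(x')<L_{c+1}(x)$, a contradiction.
- For $\mathsf J$ it requires $x'_m<c\le x_m$. Then $L_{c-1}(x')<L_{c-1}(x)$, a contradiction.
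- For $\mathsf A$ it requires $x_1'<c\le x_1$, which is impossible.

The secant slopes of $H$ lie in $[0,1]$. So $v_{t+1}(x')-v_{t+1}(x)$ equals $|x'|-|x|$ plus a convex combination of the differences of $v_t$ after common moves. Monotonicity follows by induction. So does (4), because a common move lowers $\Delta$ by at most one. Nonnegativity is immediate from (2). ∎

Call $x$ *far* if $x_1-x_2>2000\ell$. For far $x$, define the *balanced move*
$$\mathsf Bx=\mathsf Jx+e_1-e_2 .$$
It routes the arrival correctly and then transfers one job from the second-longest queue to the longest. The state $\mathsf Ax$ is obtained by transferring the new job instead, from a queue that is no longer. Hence
$$\mathsf Bx\preceq\mathsf Ax.\tag{5}$$
The real system never makes this move, but the attacker will use it in an internal model. Put $z_t^{\mathsf B}(x)=p[v_t(\mathsf Bx)-v_t(\mathsf Jx)]$.

At state $y$ with $s+1$ steps remaining, define the *excess* of the step as
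$$\chi=c_bb-c_aa+a(1-b)z_s(y)-H(z_s(y)).$$
If a success in this step is to be recorded as $\mathsf B$, replace the first $z_s$ by $z_s^{\mathsf B}$. By (2), for a play with horizon $t$ and any stopping time $k\le t$,
$$\mathbb E\Big[\sum_{j<k}r(y_j,a_j,b_j)+v_{t-k}(y_k)\Big]=v_t(y_0)+\mathbb E\sum_{j<k}\chi_j.\tag{6}$$
A defended step has $\chi\le c_b$, and a step without attack has $\chi\ge-c_b$.

### B. Marginal value of an attack

This subsection concerns R3. Put $\theta=\max(c_b,c_a/q)\le N^2$. We show that a success at a far state is worth at least $\theta$, up to a negligible error.

Extend $v_t$ symmetrically to unsorted vectors. Let $R=201/200$, $\xi=m^{-1/2}$ and $\phi(i)=2\big((3/2)^i-1\big)^+$. For $w\in\mathbb Z_{\ge0}^m$ with $w_1=\max_jw_j$, and for $k\ge2$, define
$$G=\sum_{j\ge2}R^{w_j-w_1},\qquad \Psi=\sum_{j\ge2}\phi(w_k-w_j),\qquad \Phi(w,k)=G\sqrt{1+\xi\Psi},$$
$$D_t(w,k)=p\,[v_t(w+e_1)-v_t(w+e_k)].$$

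**Lemma 2.** *In R3, $D_t(w,k)\ge\theta(1-\Phi(w,k))$ for all $t,w,k$. Consequently, at every far state $x$,*
$$z_t(x)\ge\theta-T^{-4},\qquad\text{and}\qquad z_t^{\mathsf B}(x)\ge\theta-T^{-4}\ \text{ if }\omega(x)\le13V_0.\tag{7}$$

*Proof.* Lemma 1 gives $D_t\ge0$, so we may assume $\Phi<1$. Then $G<1$, and $w_1>w_j$ for all $j\ge2$. For $t=0$ we have $D_0=pN^3\ge\theta$.

Assume the claim at $t$. Put $x=w+e_k$ and $x'=w+e_1$. By (2),
$$D_{t+1}(w,k)\ge u\sum_{j=1}^mD_t\big((w-e_j)^+,k\big)+pD^{\rm arr},$$
where
$$D^{\rm arr}=p[v_t(\mathsf Jx')-v_t(\mathsf Jx)]+H(z_t(x'))-H(z_t(x)).$$
The service terms are exact unless $j=k$ and $w_k=0$, in which case we used $v_t(w)\le v_t(w+e_k)$. It therefore suffices to find $\Phi^{\rm arr}$ such that $D^{\rm arr}\ge\theta(1-\Phi^{\rm arr})$ and
$$\Sigma:=\sum_{j=1}^m\big[\Phi((w-e_j)^+,k)-\Phi\big]+\lambda(\Phi^{\rm arr}-\Phi)\le0.\tag{8}$$

Service at queue $1$ multiplies $\Phi$ by $R$, and other services do not increase $G$. Adding a job to queue $1$ divides $\Phi$ by $R$. Adding a job to a shortest queue multiplies $G$ by at most $R'=1+(R-1)/n$.

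*Case 1: $w_k=\min_jw_j$.* Here $\Phi=G$ and $\mathsf Jx'=\mathsf Ax$. Thus
$$D^{\rm arr}=z_t(x)-H(z_t(x))+H(z_t(x')),$$
which is nondecreasing in both $z_t(x)$ and $z_t(x')$. Apply the induction hypothesis to $x$ and to $x'$, each with the index of a shortest queue. This gives
$$z_t(x)\ge\psi_0:=\theta(1-R'G),\qquad z_t(x')\ge\psi_1:=\theta(1-G/R).$$
Since $G<1$, we have $2c_a\le\theta/201\le\psi_1\le\theta$ and $-\psi_1\le\psi_0\le\psi_1$.

By (1) and $c_b>qc_a$, the slope of $H$ on $(c_a,\theta)$ is at least $q^3$. It follows that
$$H(\psi_1)-H(\psi_0)\ge\tfrac14q^3(\psi_1-\psi_0).$$
This is immediate if $\psi_0\ge c_a$. Otherwise the left side is at least $q^3\psi_1/2$, while $\psi_1-\psi_0\le2\psi_1$.

We may therefore take $\Phi^{\rm arr}=G(R'-q^3/804)$. Each service at a queue $j\ge2$ raises $\Psi$ from $0$ to at most $1$. Hence
$$\Sigma/G\le(R-1)(1+\lambda/n)+n\xi/2-\lambda q^3/804<0,$$
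because $\lambda q^3\ge m^{5/8}/2$ and $n\xi\le\sqrt m$.

*Case 2: $w_k>\min_jw_j$.* Let $j_*$ be a shortest queue of $w$. It is also shortest in $x$ and $x'$. So $D^{\rm arr}$ is a convex combination of $D_t(w+e_{j_*},k)$ and $D_t(w+e_1,k)$. Put
$$Q=\sum_{j:\,w_j<w_k}(3/2)^{w_k-w_j-1},\qquad n'=\#\{j\ge2:w_j\ge w_k\},$$
$$\kappa=(Q+n')/n,\qquad Z=1+\xi\Psi .$$
Then $Q\le\Psi\le3Q$ and $1\le\kappa\le1+\Psi/n$.

Adding a job to $j_*$ lowers $\Psi$ by the largest term of $Q$, which is at least $\kappa$. Moreover $1-\xi\kappa/Z\ge1-\xi-1/n\ge R^{-2}$. Both arrival outcomes are therefore covered by
$$\Phi^{\rm arr}=R'\Phi\sqrt{1-\xi\kappa/Z}\le\Phi\Big(1+\frac{R-1}n-\frac{\xi\kappa}{2Z}-\frac{\xi^2}{8Z^2}\Big).$$

Service at $k$ lowers $\Psi$ by exactly $Q$. The increases of $\Psi$ caused by the other services sum to at most $3Q/2+n'$. By concavity of the square root,
$$\frac\Sigma\Phi\le(R-1)\Big(1+\frac\lambda n\Big)+\frac\xi{2Z}\Big(\frac Q2+n'-\lambda\kappa\Big)-\frac{\lambda\xi^2}{8Z^2}.$$
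Since $\lambda/n\ge\lambda/m\ge3/4$,
$$Q/2+n'-\lambda\kappa\le(n-\lambda)^+-Q/4\le(\sqrt m-\Psi)/12 .$$
Consequently
$$\frac\Sigma\Phi\le\frac3{200}-\frac1{24}+\frac1{12Z}-\frac3{32Z^2}\le\frac3{200}-\frac1{24}+\frac1{54}<0 .$$
This proves (8) and completes the induction.

For (7), note that $z_t(x)=D_t(x,m)$ and $z_t^{\mathsf B}(x)=D_t(\mathsf Jx-e_2,2)$. In both cases $G\le mR^{-2000\ell}\le mT^{-9}$. In the first, $\Psi=0$. In the second, $\Psi\le2m(3/2)^{13V_0}\le2mT$. So $\theta\Phi\le T^{-4}$. ∎

### C. Rate limiting

Call a play of at most $T$ steps *rate-limited* if, with probability at least $1-T^{-8}$, every interval $I$ of steps contains at most $4q|I|+10\ell$ moves $\mathsf A$ from far states.

Let $\delta\in\{T^{-4},T^{-2}\}$, and suppose that a player has an estimate $\tilde z$ within $\delta$ of the current $z_s(y)$. At far states in R3, replace $\tilde z$ by $\max(\tilde z,\theta)$. By (7), the error is still at most $\delta$. Let $\bar a,\bar d$ be given by (1) at $\tilde z$.

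The player keeps an account $F$, initially $\delta$. Whenever a rule below sets $\iota\in\{0,1\}$, the account is updated to
$$F'=\max\{\delta,\ (1-q+\iota)F\}.\tag{9}$$
In all other steps it is unchanged.

**Defense rule.** Outside R2, leave the step undefended with probability $\bar d$. In R2:

- If $F\ge1$, defend and set $\iota=0$.
- If $F<1$, leave the step undefended with probability $(1-F)\bar d$ and set $\iota=a$.

**Attack rule.** Attack with probability $\bar a$, except at far states in R3. At those states:

- If $F\ge1-\bar a$, attack, record a success as $\mathsf B$, and set $\iota=0$.
- If $F<1-\bar a$, attack with probability $\bar a+F$, record a success as $\mathsf A$, and set $\iota=1-b$.

**Lemma 3.** *Consider a play of at most $T$ steps against an arbitrary opponent.*

*(i) Suppose that in each step, depending on the past, the defender either uses its rule or defends. The expected total excess of the steps using the rule is at most $N^3T\delta$.*

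*(ii) Suppose that in each step, depending on the past, the attacker either uses its rule at a state of width at most $13V_0$ or does not attack. The expected total excess of the steps using the rule is at least $-N^3T\delta$.*

*In R2 and R3, the play is rate-limited in both cases.*

*Proof.* Replacing $z_s(y)$ by $\tilde z$ changes $\chi$ by at most $\delta$. So a step that uses $\bar d$ or $\bar a$ unmodified loses at most $\delta$ in expectation.

(i) In R2 we have $H(\tilde z)=c_b(1-\bar d)$ and $\bar d\tilde z\le c_a$. If $F<1$, the expected stage payoff at $\tilde z$, given $a$, is
$$c_b\big(1-(1-F)\bar d\big)+a\big((1-F)\bar d\tilde z-c_a\big)\le H(\tilde z)+F(c_b-ac_a).$$
If $F\ge1$, then $\chi\le c_b\le qc_aF$. In either case, the expected excess given the past and $a$ is at most
$$\delta-c_a(\iota-q)F\le\delta+c_a(F-F'+\delta).$$
The differences $F-F'$ telescope to a nonpositive number, which proves (i).

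(ii) At a far state in R3, $\tilde z\ge c_a/q$ and $H(\tilde z)=c_b-c_a\bar a$. If $F<1-\bar a$, the expected stage payoff at $\tilde z$, given $b$, is
$$H(\tilde z)+F\big((1-b)\tilde z-c_a\big).$$
If $F\ge1-\bar a$, then (7) and $\theta\ge c_b$ give
$$\chi\ge c_b-c_a-H(\tilde z)-2\delta\ge-c_aF-2\delta .$$
In either case, the expected excess given the past and $b$ is at least
$$(c_a/q)(\iota-q)F-2\delta\ge(c_a/q)(F'-F-\delta)-2\delta .$$
Telescoping proves (ii).

For the rate limit we use the following Chernoff bound. If an outcome has conditional probability at most $\pi$ in each step, then
$$\Pr\big(\text{it occurs more than }2\pi|I|+10\ell\text{ times in }I\big)\le T^{-10}.\tag{10}$$
With a union bound over intervals, this covers the defender in R3, where $\bar d\le q$ at far states. It also covers the attacker in R2, where $\bar a\le q$.

In the other two cases, every move $\mathsf A$ from a far state has $\iota=1$. The account stays in $[T^{-4},2]$, so $\log F$ ranges over an interval of length at most $5\ell$. It rises by at least $1/2$ when $\iota=1$, and falls by at most $2q$ in any other step. So $\iota=1$ at most $4q|I|+10\ell$ times in $I$. ∎

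### D. Confinement

**Lemma 4.** *Let $V\ge V_0$ be an integer. Consider a play of at most $T$ steps whose initial state has width at most $V/2$. In R2 and R3, assume that it is rate-limited. In R3, moves $\mathsf B$ from far states are allowed. Then the width stays at most $13V$ with probability at least $1-T^{-6}$.*

*Proof.* There is nothing to prove in R0. We first treat R2 and R3, where $1-2p\le q$, $p\ge0.45$ and $1/(2m)\le u\le1/m$.

Label the longest queue $1$. Call the other $n$ queues the *bulk*, and give them fixed labels. Ranks correspond to labels through a permutation determined by the past, so the labeled events are still i.i.d. If queue $1$ is served while tied with a bulk queue, remove the job from that bulk queue instead.

The bulk then changes in only three ways: by its own services, by arrivals to a shortest bulk queue, and by *trimming*, meaning removal of a job from a longest bulk queue. A move $\mathsf B$ is an arrival followed by trimming. An arrival *misses* the bulk if it is a move $\mathsf A$ or if all $m$ queues are equal.

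Let $M_t$ be the largest bulk length at time $t$. It can rise only when all bulk queues are equal. For an interval $I$, let $\mathrm{Arr}$, $\mathrm{Srv}$, $\mathrm{Srv}_i$ and $\mathrm{Miss}$ count its arrivals, service events, service events at queue $i$, and misses. Each concentration estimate below fails with probability at most $T^{-10}$ for a given interval and queue. By a union bound, they all hold, together with the rate limit, with probability at least $1-T^{-6}$.

*Step 1: few arrivals miss the bulk.* Let $t_1\le t_2$ be the first and last steps of $I$ with a miss from a state that is not far. Every miss lengthens queue $1$. So the number of misses in $[t_1,t_2)$ is at most
$$2000\ell+M_{t_2}-M_{t_1}+\mathrm{Srv}_1 .$$
Since $M$ rises only from a flat bulk, $M_{t_2}-M_{t_1}\le1+|I|/n$. By (10), $\mathrm{Srv}_1\le2|I|/m+10\ell$. Adding the misses from far states gives
$$\mathrm{Miss}\le5q|I|+C\ell.\tag{11}$$

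Write $y_i$ for the current length of bulk queue $i$. We prove by induction on time that

- (a) $E_i:=\sum_{j\text{ in bulk}}(y_i-1-y_j)^+\le nV$ for every bulk queue $i$;
- (b) bulk lengths differ by at most $6V$.

Initially $E_i\le nV/2$, and (b) holds. Assume both statements before time $t$.

*Step 2: proof of (a).* Trimming never raises $E_i$. Arrivals do not raise it either, since queue $i$ receives a job only when it is shortest. A service raises it by at most one.

While $E_i>nV/2$, each arrival to the bulk lowers $E_i$ by one. Each service at $i$ lowers it by the number of its positive terms, which is at least $n/12$ by (b). If $E_i>nV/2$ at time $t$, let $I$ consist of the steps after its last upcrossing of $nV/2$. By (11),
$$E_i\le nV/2+1+C\ell+\Big[\mathrm{Srv}-\mathrm{Arr}+5q|I|-\tfrac n{12}\mathrm{Srv}_i\Big].$$
For each fixed $I$, the bracket is a sum of i.i.d. terms. At $\zeta=(\log m)/n$, the moment generating function of one term is at most
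$$e^{5q\zeta}\big(1+q\zeta+\zeta^2-u(1-m^{-1/12})\big)\le1,$$
because $q\zeta+\zeta^2=o(1/m)$. So the bracket is at most $10\ell/\zeta\le nV/3$, except with probability $T^{-10}$. Since $1+C\ell\le nV/6$, statement (a) follows.

*Step 3: proof of (b).* Put $c=M_t-5V$, and suppose that some bulk queue is below $c$ at time $t$. Let $t_0$ be the last earlier time at which none is. Such a time exists: either $M_0\ge M_t$, or $M$ rose to $M_t$ from a flat bulk. Moreover $M\ge M_t$ throughout $[t_0,t]$, since a later rise to $M_t$ would contradict the choice of $t_0$. Let $I$ be the steps from $t_0$ to $t$.

Let $\mathrm{Low}$ count the service events at bulk queues of length at most $M-5V$, in states satisfying (a). By (a), there are at most $n/4$ such queues. The Azuma–Hoeffding inequality therefore gives
$$\mathrm{Low}-\mathrm{Arr}\le-|I|/5+\sqrt{20\ell|I|}\le-|I|/10+50\ell .$$

The bulk sum $\sum_j(c-y_j)^+$ is zero at $t_0$ and positive on $(t_0,t]$. Only events counted by $\mathrm{Low}$ raise it, and every arrival to the bulk in $I$ lowers it. Hence $0<\mathrm{Low}-\mathrm{Arr}+\mathrm{Miss}$, and (11) gives $|I|\le C\ell$. For each fixed interval of this length,
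$$\Pr(\mathrm{Srv}_i\ge V)\le\big(eC\ell/(mV)\big)^V\le m^{-V/2}\le T^{-10}.$$
Trimming cannot take a queue below $c$ during $I$. So every bulk queue has length at least $c-V$ at time $t$, which proves (b). This completes R2 and R3.

*Step 4: regime R1.* Compare the bulk with an auxiliary bulk that starts flat at $\lfloor V/2\rfloor$, has arrival rate $m-\sqrt m/12>\lambda$, and has no misses or trimming. Couple their services by rank, turning some service events into arrivals for the auxiliary system. The auxiliary bulk then dominates componentwise, whatever the players do. Steps 2 and 3 apply to it, so its lengths differ by at most $6V$.

At time $0$, and whenever one of its queues is empty, its total is at most $6nV$. While none is empty, the total follows a random walk with increments in $[-1,1]$ and mean at most $-1/(30\sqrt m)$. By Hoeffding's inequality, this walk gains at most $150\sqrt m\,\ell\le nV-1$ on any interval. The total therefore stays at most $7nV$, and every auxiliary queue has length at most $13V$. ∎

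*Proof of Theorem 1.* Always defending shows that $v_t\le T^3$ at all states within one move of $\mathcal C$. By monotonicity of $\mathcal T$, we get $\hat v_t\ge v_t$ on $\mathcal C$.

The number $\hat v_t(x)$ is the value of the game that stops on leaving $\mathcal C$ and then charges $T^3$. Start from $x\in\mathcal C_0$, and let the defender use its rule with the exact $z_s$ and $\delta=T^{-4}$. By Lemmas 3 and 4 with $V=28V_0$, the play leaves $\mathcal C$ with probability at most $T^{-6}$. By (6) and Lemma 3,
$$\hat v_t(x)\le v_t(x)+N^3T^{-3}+T^3\cdot T^{-6}\le v_t(x)+T^{-2}.\qquad∎$$

## IV. Policy Construction

**Theorem 2.** *There is an absolute constant $C'$ with the following property. Consider the game of Section II, with $m$ identical servers, unbounded buffers, load $\rho<1$ and costs $c_a,c_b>0$. Algorithm 1 uses at most $N^{C'}$ arithmetic operations to compute a number $\hat g$, an attack strategy $\hat\alpha$ and a defense strategy $\hat\beta$. For every initial state $x$, all strategies $\alpha,\beta$, and all $k\ge1$,*
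$$\mathbb E_x^{\alpha,\hat\beta}\sum_{t<k}r_t\le k(\hat g+\varepsilon)+N^{C'}(1+|x|^2),\qquad \mathbb E_x^{\hat\alpha,\beta}\sum_{t<k}r_t\ge k(\hat g-\varepsilon)-N^{C'},\tag{12}$$
*where $r_t$ is the payment in step $t$. In particular, the average-cost game has a value $g$ independent of $x$, we have $|\hat g-g|\le\varepsilon$, and neither player can gain more than $2\varepsilon$ by deviating from $(\hat\alpha,\hat\beta)$.*

### A. Algorithm

Each player works in blocks. At the start of a block it resets $F=\delta=T^{-2}$ and starts a *model* $y$ at the empty state. The model follows the observed events and actions, except that the attack rule may record a success as $\mathsf B$. In step $t$ of the block, counted from $0$, the rules use
$$\tilde z=p\,[\hat v_{T-t-1}(\mathsf Ay)-\hat v_{T-t-1}(\mathsf Jy)].$$
If $\omega(y)\le13V_0$, then $\mathsf Ay,\mathsf Jy\in\mathcal C_0$, so this estimate is within $\delta$ by Theorem 1.

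> **Algorithm 1**
>
> 1. Compute the table (3) for $t\le T$, and set $\hat g=\hat v_T(0)/T$.
> 2. *Attack strategy $\hat\alpha$.* Play consecutive blocks of $T$ steps. Use the attack rule when $\omega(y)\le13V_0$, and otherwise do not attack.
> 3. *Defense strategy $\hat\beta$.* Alternate two phases.
>    - *Drain.* Defend until the real state satisfies $|x|\le2N^2$.
>    - *Block.* For $T'=T-T^{3/4}$ steps, use the defense rule when $y=x$ and $\omega(y)\le13V_0$, and otherwise defend.

Each step of play needs only a model update, two table lookups and the update (9).

### B. Error from restarting the model

In this subsection, the constants $C$ do not depend on $C_*$. The *nominal chain* is the one in which every arrival makes the move $\mathsf J$.

**Lemma 5.** *(i) A drain from $x$ has expected cost at most $4N^2|x|^2$, and each of its steps has nonnegative cost.*

*(ii) Two nominal chains with common events, started from $x\le x'$, meet at a time $\sigma$ with $\mathbb E\sigma\le N^C(1+|x'|)$.*

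*(iii) For $x\le x'$ and all $t$, we have $v_t(x')-v_t(x)\le N^C(|x'|-|x|)(1+|x'|)$.*

*Proof.* (i) Since $x_m\le|x|/m$, the nominal drift of $\|x\|_2^2$ is at most
$$1-2(1-2p)|x|/m\le1-|x|/N^2.\tag{13}$$
When $|x|>2N^2$, this is at most $-|x|/(2N^2)$, and the cost of the step lies in $[0,2|x|]$. Summing proves (i). By Jensen's inequality, $\|x\|_2$ has drift at most $-1/(4N^2)$ on the same set. So a drain lasts at most $4N^2|x|$ steps in expectation.

(ii) Let steps occur at the points of a rate-one Poisson process. By Wald's identity this does not change $\mathbb E\sigma$. First suppose $|x'|\le2N^2$, and call the chains $X\le X'$.

Consider a second coupling. While the chains differ, choose a rank $i$ with $X_i<X_i'$ and give them independent clocks for $\mathsf S_i$. This preserves the order. The difference $|X'|-|X|$ falls by one at rate at least $u\ge1/(2N)$, and rises by one at rate at most $u$. By comparison with a symmetric random walk, the laws of the two chains at any time after $s$ are within $CN^3/\sqrt s$ in total variation.

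For $s\ge4N^4$, (13) gives a time in $[s,2s]$ at which $\mathbb E|X'|\le3N^2$. Return to the common-event coupling and put $K=12N^2$. At that time,
$$\Pr(X\ne X')\le\mathbb E\big[\min(|X'|,K)-\min(|X|,K)\big]+\Pr(|X'|>K)\le CN^5/\sqrt s+\tfrac14 .$$
For some $s=N^C$, the chains therefore meet by time $2s$ with probability at least $1/2$.

For general $x'$, alternate drains of the upper chain with such trials. After a trial, $\mathbb E|X'|\le2N^2+2s$. So a trial and the following drain take expected time at most $N^C$. At most two trials are needed on average, which proves (ii).

(iii) Let $\Delta=|x'|-|x|$. Common moves never increase $\Delta$. Iterating (2) and using $0\le H\le c_b$ gives
$$v_t(x')-v_t(x)\le(\Delta+c_b)\,\mathbb E\sigma+N^3\Delta\Pr(\sigma>t).$$
Now apply (ii). ∎

*Proof of Theorem 2.* The operation count was shown in Section II-C. By (2) and Lemma 5(iii),
$$0\le v_{t+1}(0)-v_t(0)=p[v_t(e_1)-v_t(0)]\le N^C,\tag{14}$$
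so $v_T(0)\le N^CT$.

All estimates for a block are conditional on the history at its start, and $y_t$ denotes the model in step $t$. By Lemmas 3 and 4, the model's width exceeds $13V_0$ during a block with probability at most $T^{-6}$. Such steps change the expected total excess by at most $c_bT^{-5}$ to the player's disadvantage.

*The attacker's guarantee.* By Lemma 1 and (5), the model is always below the real state in the order $\preceq$. So the real reward is at least the model's reward. By (6) and Lemma 3(ii),
$$\mathbb E\sum_{t<T}r(y_t,a_t,b_t)\ge v_T(0)-1-N^3\,\mathbb E|y_T| .$$
Let $W=\mathbb E\sum_{t<T}|y_t|$. If $W\ge v_T(0)+c_aT$, the left side is at least $v_T(0)$. Otherwise, since $|y_t|$ changes by at most one per step,
$$\mathbb E|y_T|\le1+\sqrt{2W}\le N^C\sqrt T .$$
In both cases the block earns at least $v_T(0)-N^C\sqrt T$ in expectation. By Theorem 1, this is at least $T(\hat g-\varepsilon)$ when $C_*$ is large. An unfinished block earns at least $-c_aT$. This proves the second inequality in (12).

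*The defender's cost within a block.* Initially $y=0\le x$ and $|x|\le2N^2$. Both states follow the nominal chain until they meet, and they agree afterwards. Each step before they meet has excess at most $c_b$, and its real cost exceeds the model's cost by at most $2N^2$. By (6), Lemma 3(i) and Lemma 5(ii), the expected real cost of the block is at most
$$v_T(0)+N^C.\tag{15}$$

*The defender's cost after a block.* We need a second moment of the final state. Put $\tau=T^{3/4}$ and $Y_t=v_{T-t}(y_t)-v_{T-t}(0)$ for $t\le T'$. By (4),
$$Y_t\ge\tfrac12|y_t|\min(|y_t|,\tau).\tag{16}$$
Every step of the defender's block has conditional expected excess at most $c_b+1$. Together with (2), (14) and Lemma 5(iii), this gives some $K=N^C$ for which
$$\mathbb E[Y_{t+1}-Y_t\mid\text{past}]\le K-|y_t|,\qquad |Y_{t+1}-Y_t|\le K(1+|y_t|),\qquad Y_t\le K(1+|y_t|)^2 .$$
Hence
$$\mathbb E[Y_{t+1}^2-Y_t^2\mid\text{past}]\le2Y_t(K-|y_t|)+K^2(1+|y_t|)^2 .$$

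Take $C_*$ large enough that $\tau\ge8K^2$. By (16), the right side is nonpositive when $|y_t|\ge8K^2$. Otherwise it is at most $N^C$. Since $Y_0=0$, we get $\mathbb EY_{T'}^2\le N^CT$. Using $|y_{T'}|\le T$ and (16) again,
$$\mathbb E|y_{T'}|^2\le(2T/\tau)\,\mathbb EY_{T'}\le N^CT^{3/4}.$$
The real state has at most $2N^2$ more jobs than the model. By Lemma 5(i) and (15), a block and the following drain have expected cost at most
$$U=v_T(0)+N^CT^{3/4}.$$

At most $k/T'+1$ blocks begin before step $k$. Completing the last block and its drain lowers the total cost by at most $c_aT$. Including the initial drain,
$$\mathbb E\sum_{t<k}r_t\le4N^2|x|^2+(k/T'+1)U+c_aT .$$
Finally, $U/T'\le\hat g+N^CT^{-1/4}\le\hat g+\varepsilon$ when $C_*$ is large. This proves the first inequality in (12).

By (12), the upper and lower average values from every initial state lie in $[\hat g-\varepsilon,\hat g+\varepsilon]$. Since $\varepsilon$ is arbitrary, they all coincide, and the remaining assertions follow. ∎

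### C. Discussion

The policy guarantee in [2] asks for accurate evaluation at all states for every policy that the iteration visits. Theorem 2 needs less. It uses accurate minimax values only on $\mathcal C_0$, because each player can keep its own model there against every opponent.

The bounds (12) also cover sufficiently patient discounted players. Multiply them by $(1-\gamma)^2\gamma^{k-1}$ and sum over $k$. The same strategies then guarantee $\hat g\pm2\varepsilon$ for the normalized cost $(1-\gamma)\mathbb E\sum_t\gamma^tr_t$, provided that $1-\gamma\le\varepsilon N^{-C'}/(1+|x|^2)$. General discount factors and the finite buffers of [2] are not covered.

Theorem 2 is a complexity result. The constants $m_0$ and $C'$ are very large, and the running time is polynomial in the magnitudes of the costs and of $1/(1-\rho)$, not in their bit lengths. The strategies use a clock, a model and an account, so they are not Markov in the queue lengths alone.

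## V. Conclusion and future work

For identical servers with unbounded buffers, an approximate equilibrium of the average-cost routing security game can be computed in time polynomial in the number of servers, the action costs, $1/(1-\rho)$ and $1/\varepsilon$. For large $m$, each player needs values only at states where all queues but one lie within $O(\log N/\log m)$ levels of each other. Open questions include a practical exponent, stationary strategies with the same guarantee, arbitrary discount factors, and unequal service rates.
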